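# Echoes with error bounds: covariances in linearly stable networks of noisy spiking neurons with weak synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between spike trains connect the wiring of a neural circuit to measurable signals. In integrate-and-fire networks they are usually computed from a linear ansatz of unknown accuracy. Here we bound its error for the nonlinear dynamics, including hard threshold, reset, refractoriness and delay. We assume independent white noise in each neuron, weights of order $1/K$ with bounded absolute sums into and out of each neuron, and a propagator that decays exponentially, uniformly in the network size. The network starts from independent stationary neurons, and its size $N$ and the observation time are at most an arbitrary fixed power of $K$. After a transient of order $\log K$, linear response gives the covariance of every pair of distinct neurons up to $O(K^{-2})$. The errors in a row of the covariance matrix sum to $O(K^{-1})$, and this order is optimal. For the random excitatory–inhibitory network of Helias, Tetzlaff and Diesmann, stability of the population mode suffices with high probability, and we obtain the population averaged covariances up to $O(1/(NK))$. Their echo formula becomes exact at order $1/N$ when the firing rate is replaced by convolution with the single neuron autocovariance. For neurons with nonzero linear response, no choice of kernel makes it exact without this change.

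## 1. Introduction

Neurons that share a circuit do not fire independently, and the time course of their covariances is one of the few observables that reflect the connections between them [1]. Helias, Tetzlaff and Diesmann [2] computed this time course for random networks of excitatory and inhibitory leaky integrate-and-fire (LIF) neurons with delay. Their central result splits the population averaged covariance into the echo of a single spike and a contribution from correlated input. The derivation linearizes the neuron, fits its response by one exponential, replaces its autocovariance by a $\delta$-peak, and replaces individual covariances by population averages. The accuracy of these steps is assessed by simulation.

Linear formulae of this kind are exact for linear point processes [3]. For integrate-and-fire neurons, Lindner, Doiron and Longtin [4] introduced an ansatz that retains the single neuron spectrum. Trousdale, Hu, Shea-Brown and Josić [5] extended it to arbitrary connectivity and evaluated it for excitatory–inhibitory populations; see also [6]. Loop corrections have been computed for nonlinear point processes [7]. For random weights of order $N^{-1/2}$, related formulae were recently obtained by cavity and diagrammatic methods [8, 9], and Wakhloo and Mizera [10] extended them to spiking models. These derivations presuppose a stationary state and do not give rigorous remainder bounds.

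Rigorous results address neighbouring questions. Mean field limits are known for neurons with a hard threshold [11], and central limit theorems for neurons that fire with a stochastic intensity [12, 13]. Sharp correlation estimates exist for exchangeable particle systems [14, 15, 16], in [15] uniformly in time. For diffusions with a general interaction matrix there are entropy bounds on the distance from independence [17]. There is also a central limit theorem for their empirical measure when degrees are much larger than $\sqrt N$ [18]. To our knowledge, none of these results determines the covariance of a given pair of integrate-and-fire neurons in a given network.

Here we prove the formula of [4, 5], with an error bound for every pair, for stable networks in which individual synapses are weak, as in the scaling proposed in [2]. The total feedback need not be small, and the degree may be any positive power of the network size. We deduce the exact leading order of the covariances studied in [2] wherever the population mode is stable, and show that the formula given there deviates at that order.

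## 2. Results

We consider $N$ neurons. Neuron $i$ has a state $X_i(t)$, emits a spike train $s_i(t)=\sum_n\delta(t-t^i_n)$, and is driven by a scalar signal $Y_i$. Its state and spikes after a time $t$ are a measurable, causal, time-homogeneous function of $X_i(t)$ and the later increments of $Y_i$. In the uncoupled system, with law $\mathbb P^\circ$, the $Y_i$ are standard Brownian motions. The neurons are then independent stationary Markov processes with firing rates $r_i$. The neurons may differ, but we require the following properties with common constants.

* **(N1)** Successive spikes of a neuron are at least $\tau_r>0$ apart.
* **(N2)** The transition kernel and the stationary law satisfy $\|p_t(X,\cdot)-\pi\|_{\rm TV}\le\Lambda(X)e^{-\lambda t}$ for some function $\Lambda$ and some $\lambda>0$.
* **(N3)** If $X(0)\sim\pi$ and an adapted drift bounded by $1$ is added to $Y$, then $\sup_{t\ge0}\mathbb E\Lambda(X(t))^p\le C_p$ for every $p$.

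The dependence of the spikes on the input need not be smooth. Appendix A verifies these properties for the LIF neuron

$$\tau_m\,dV=(\mu-V)\,dt+\sigma\sqrt{\tau_m}\,dY \tag{1}$$

with threshold $V_\theta$, reset $V_r<V_\theta$ and refractory time $\tau_r$. It also covers the variant with filtered noise,

$$\tau_m\,dV=(I-V)\,dt,\qquad \tau_s\,dI=(\mu-I)\,dt+\sigma\sqrt{\tau_m}\,dY. \tag{2}$$

Synapses are described by a kernel $k$ that vanishes before a delay $d>0$ and obeys $|k(t)|\le C_0e^{-\lambda t}$. The network agrees with the uncoupled system up to time $0$. Afterwards

$$dY_i=dB_i+x_i\,dt,\qquad x_i=\sum_jw_{ij}y_j,\qquad y_j=k*(s_j-r_j), \tag{3}$$

with independent Brownian motions $B_i$. We set $x_i=0$ for $t<0$. The solution is constructed in steps of length $d$.

Subtracting $r_j$ absorbs the mean recurrent input into the working point $\mu$. For model (1) with $w_{ij}=J_{ij}$ and $k(t)=\frac{\sqrt{\tau_m}}{\sigma\tau_s}e^{-(t-d)/\tau_s}$ for $t\ge d$, the recurrent dynamics is exactly that of [2], and the external drive is white noise.

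Two properties of the isolated neuron enter the result. One is its autocovariance $a_i$, with power spectrum $A_i(\omega)$. The other is its response kernel $h_i$, which includes the synaptic filter. It is defined by

$$\mathbb E^\circ\Big[y_i(t)\int\varphi\,dY_i\Big]=(h_i*\varphi)(t)\qquad\text{for all }\varphi\in L^2(\mathbb R).$$

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $H_i=\hat h_i$. The corresponding diagonal matrices are $\mathbf h,\mathbf H,\mathbf A$.

The assumptions on the matrix $\mathbf W=(w_{ij})$ involve a parameter $\varepsilon\in(0,1]$, which plays the role of an inverse degree.

* **(W)** We have $|w_{ij}|\le C_0\varepsilon$, and all row and column sums of $(|w_{ij}|)$ are at most $C_0$.
* **(S)** Let $\boldsymbol\rho$ be the causal solution of $\boldsymbol\rho=\mathbf{hW}+\mathbf{hW}*\boldsymbol\rho$. All row and column sums of $\big(\int_0^\infty e^{\lambda t}|\rho_{ij}(t)|\,dt\big)$ are at most $C_0$.

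Condition (S) is a quantitative form of linear stability. The propagator is $\mathbf P=\mathbf 1+\hat{\boldsymbol\rho}=(\mathbf 1-\mathbf{HW})^{-1}$, and the ansatz of [4, 5] predicts the cross spectrum $\mathbf{PAP}^*$. With $s_i(f)=\int f s_i\,dt$, the error of this prediction is

$$\mathcal E_{ij}=\operatorname{Cov}\big(s_i(f_1),s_j(f_2)\big)-\frac1{2\pi}\int\overline{\hat f_1}\,\hat f_2\,[\mathbf{PAP}^*]_{ij}\,d\omega. \tag{4}$$

**Theorem 1.** *Assume (N1)–(N3), (W) and (S), and fix $\nu,T_0>0$. Let $N\le\varepsilon^{-\nu}$ and $0\le T\le\varepsilon^{-\nu}$. Let $f_1,f_2$ be measurable real functions, bounded by $1$ and supported in $[T-T_0,T]$. Then $|\mathbb E s_i(f_1)-r_i\int f_1|\le C\varepsilon$ for every $i$, and*

$$\max_{i\ne j}|\mathcal E_{ij}|\le C\varepsilon\,(\varepsilon+e^{-cT}),\qquad \max_i\sum_j|\mathcal E_{ij}|\le C(\varepsilon+e^{-cT}). \tag{5}$$

*The constants $C,c>0$ depend only on $\nu$, $T_0$ and the constants in the assumptions.*

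This is our main result. Covariances of distinct neurons are $O(\varepsilon)$, so after a logarithmic transient the error is smaller by a full power of $\varepsilon$. The second bound shows that the errors do not accumulate, even when $N$ is much larger than $\varepsilon^{-2}$.

The proof occupies Appendices B–D. As in [8, 9], we split the output of a neuron into its linear response and a residual. We then write the residual as a martingale in the neuron's own noise plus a term that is quadratic in the fluctuations. Martingales of different neurons are exactly orthogonal. The quadratic terms are controlled by a version of the cavity method, in which several neurons are disconnected by a change of measure.

We now turn to the network of [2]. It consists of $N_E$ excitatory and $\gamma N_E$ inhibitory neurons with identical dynamics. Each neuron independently draws $K$ distinct excitatory and $\gamma K$ distinct inhibitory sources uniformly at random, with self-connections allowed. The weights are $w$ and $-gw$. The positive numbers $\gamma$, $g$ and $Kw$ stay fixed as $N=(1+\gamma)N_E$ grows.

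With the population feedback $L=Kw(1-\gamma g)$, the population mode is stable if

$$L\int_0^\infty h(t)e^{-zt}\,dt\ne1\qquad\text{for all }\operatorname{Re}z\ge0. \tag{6}$$

Let $u$ and $v$ be the functions with Fourier transforms $U=H/(1-LH)$ and $|U|^2$, and put

$$\mathbf Q=\frac{Kw}{N_E}\begin{pmatrix}1&-g\\1&-g\end{pmatrix},\qquad \mathbf G=\frac{(Kw)^2(1+g^2\gamma)}{N_E}\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

**Theorem 2.** *Assume (N1)–(N3) and (6). Fix $\nu,T_0>0$ and let $N^{1/\nu}\le K\le N_E$. With probability tending to one as $N\to\infty$, the graph has the following two properties.*

*(a) Conditions (W) and (S) hold with $\varepsilon=1/K$ and constants independent of $N$.*

*(b) Let $C\log K\le T\le K^\nu$, and let $f_1,f_2$ be as in Theorem 1. The average of $\operatorname{Cov}(s_i(f_1),s_j(f_2))$ over pairs $i\ne j$ from populations $\alpha,\beta\in\{E,I\}$ equals $\iint f_1(t)f_2(t')c_{\alpha\beta}(t-t')\,dt\,dt'+O(1/(NK))$, where*

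$$\mathbf c(t)=\mathbf Q\,(u*a)(t)+\mathbf Q^{\mathsf T}(u*a)(-t)+\mathbf G\,(v*a)(t). \tag{7}$$

Condition (6) involves only the net feedback. Excitation and inhibition may each be arbitrarily strong.

If $a$ is replaced by $r\delta$ and $h$ by a delayed exponential, then (7) reduces to the central result of [2], and (6) describes the stable region of their phase diagram. In that approximation the echo starts after one synaptic delay. The true echo $u*a$ need not vanish before the delay. A spike implies that the same neuron was silent just before, and this silence also propagates through the network.

The next statement shows that this difference persists at leading order, and that the second bound in (5) is sharp. It is proved together with Theorem 2 in Appendix E.

**Proposition 3.** *Consider identical neurons that satisfy (N1)–(N3) and have $h\not\equiv0$.*

*(a) In the setting of Theorem 2, there is no function $U_0$ with $\hat{\mathbf c}=r(\mathbf QU_0+\mathbf Q^{\mathsf T}\overline{U_0}+\mathbf G|U_0|^2)$. Since $N\mathbf c$ does not depend on $N$, the echo formula of [2] has an error of order $1/N$ for every fixed choice of response kernel.*

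*(b) Suppose also that $k$ is absolutely continuous with derivative in $L^2$. Then there are networks and test functions as in Theorem 1, with $\varepsilon\to0$, for which $|\mathcal E_{11}|\ge c\varepsilon$ at all admissible times $T$.*

## 3. Discussion

Under the stated assumptions, threshold, reset and refractoriness influence pairwise covariances at leading order only through the response kernel and the spectrum of the isolated cell. This accounts for the steps taken in [2]. The linear propagation of fluctuations and the passage to population averages together cost $O(1/(NK))$, against a signal of order $1/N$. Neglecting the continuous part of the autocovariance costs an amount of the same order as the signal, although the prefactor may be small for irregular firing. The decomposition into an echo and a common input term survives.

The results have several limits. The noise must be Gaussian, and the recurrent input must enter alongside it through a bounded kernel. Model (2) is therefore covered for pulses of any fixed positive width, but not for $\delta$-pulses, and Poisson background input is not covered. Weights of order $K^{-1/2}$, which are treated formally in [8–10], violate (W). We do not track the constants near the oscillatory instability, and we have proved optimality only for the row sums in (5).

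Finally, linear stability is a local property and does not exclude other attractors of the population dynamics. For this reason the theorems describe the network over polynomially long times after an asynchronous start. They make no claim about its invariant measure.

## Appendix A. Loss of memory in the LIF model

We verify (N2) and (N3) for models (1) and (2), uniformly over compact sets of parameters with $\sigma,\tau_m,\tau_s,\tau_r>0$ and $V_r<V_\theta$. The state consists of $V$, the remaining refractory time and, in model (2), the current $I$. Put $|X|=|V|+|I|$, omitting $I$ in model (1).

We use Harris' theorem in the following form [19]. Suppose that a Markov kernel $p$ satisfies $\int|X'|\,p(X,dX')\le\frac12|X|+C$. Suppose also that, on each set $\{|X|\le R\}$, the measures $p(X,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law $\pi$, and $\|p^n(X,\cdot)-\pi\|_{\rm TV}\le C(1+|X|)e^{-cn}$. The constants depend only on those in the hypotheses.

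Let $V^{\rm f}$ solve the same equations without threshold, reset or clamping. The difference $V-V^{\rm f}$ is bounded by $|V_r|+|V^{\rm f}|$ during refractory periods, and it decays at rate $1/\tau_m$ outside them. Hence

$$|V(t)-V^{\rm f}(t)|\le\sup_{0\le t'\le t}e^{-(t-t')/\tau_m}\big(|V_r|+|V^{\rm f}(t')|\big).$$

The free system is linear and stable. Bounding the supremum by a sum over unit intervals gives

$$\big(\mathbb E|X(t)|^p\big)^{1/p}\le C_p+Ce^{-ct}|X(0)| \tag{A.1}$$

for a deterministic initial state and any drift bounded by $1$. The first hypothesis thus holds for $p_{t_0}$ with a large $t_0\ge\tau_r+3$.

Now let $|X(0)|\le R$. If $Y$ stays close to a sufficiently steep line, the neuron fires before time $1$, unless it is already refractory. With probability bounded below, it is therefore released from $V_r$ at a stopping time at most $\tau_r+1$, with $|I|$ bounded.

Over the remaining time up to $t_0$, the free system has a nondegenerate Gaussian transition density. Fix a closed ball in $\{V<V_\theta\}$. Each of its points can be reached along a smooth voltage path below threshold, with prescribed end slopes in model (2). By the support theorem for Gaussian measures, the corresponding bridge stays below threshold with positive probability. This probability is lower semicontinuous in the end points, the duration and the parameters, so it is bounded below by compactness. Thus $p_{t_0}(X,\cdot)$ dominates a fixed multiple of Lebesgue measure on the ball.

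By uniqueness, $\pi$ is invariant for every $p_t$. The distance to $\pi$ does not increase with time, so (N2) follows with $\Lambda=C(1+|X|)$. By (A.1), $\pi$ has all moments and (N3) holds.

## Appendix B. Response of a single neuron

In Appendices B–D we may assume that $\varepsilon$ is small. Otherwise $N$ and both terms of (4) are bounded, and Theorem 1 is trivial. A quantity is *negligible* if it is $O(\varepsilon^D)$ for every $D$. Constants may change from line to line, and decay rates $c$ never depend on the moment order $p$. We abbreviate the Burkholder–Davis–Gundy inequalities by BDG.

Let $\mathcal F_t$ be the history of all neurons up to time $t$. A *driven law* arises from $\mathbb P^\circ$ by giving the $Y_i$ adapted drifts $|b_i|\le1$ on $[0,T]$. By Girsanov's theorem its density is $\exp(\int b\cdot dY-\frac12\int|b|^2dt)$. Let $\|F\|_p$ be the supremum of the $L^p$ norms of $F$ over all driven laws. Switching off the drifts at time $t$ shows that

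$$\|\mathbb E^\circ[F|\mathcal F_t]\|_p\le\|F\|_p. \tag{B.1}$$

Our random variables are scalars, or square integrable functions of finitely many time arguments in $(-\infty,T]$, with Hilbert norm $|\cdot|$. A *product* of such variables is their tensor product in which some pairs of arguments, belonging to different factors, are identified and integrated out. Any group of factors can be multiplied first. By Cauchy–Schwarz, the norm of a product is at most the product of the norms.

A variable $F$ determined by neuron $i$ up to time $T$ is *local* if, for all $p$ and all integers $m\ge1$,

$$\|F\|_p\le C_p,\qquad\|F-F^{[m]}\|_p\le C_pe^{-cm},$$

where $F^{[m]}$ is a function of $X_i(T-m)$ and the increments of $Y_i$ on $[T-m,T]$. We call $F$ *centred* if $\mathbb E^\circ F=0$. It has *size* $q$ if it is $q$ times a local variable. Products of local variables of the same neuron are local.

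By (N1), $y_i(t)$ is bounded, and discarding the spikes up to $T-m$ changes it by at most $C\min(1,e^{-\lambda(t-T+m)})$. The following variables are therefore centred and local: $y_i(T)$, the function $t\mapsto e^{-\kappa(T-t)}y_i(t)$ for any $\kappa>0$, and the integral of $y_i$ against any measure with an exponential moment in $T-t$. So is $s_i(f_1)-r_i\int f_1$.

**Lemma B.** *Let $F$ be a centred local variable of neuron $i$.*

*(i) We have $\|\mathbb E^\circ[F|\mathcal F_{T-m}]\|_p\le C_pe^{-cm}$.*

*(ii) We have $F=\int_{-\infty}^T\psi_t\,dY_i(t)$ with an adapted integrand $\psi$. For small $\kappa>0$, the function $t\mapsto e^{\kappa(T-t)}\psi_t$ is local.*

*Proof.* (i) Put $m'=\lceil m/2\rceil$. By (B.1) we may replace $F$ by $F^{[m']}-\mathbb E^\circ F^{[m']}$. Its conditional expectation given $\mathcal F_{T-m'}$ is a function $\Phi$ of $X_i(T-m')$, with mean zero and $\|\Phi\|_p\le C_p$. By Cauchy–Schwarz and (N2),

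$$\big|\mathbb E^\circ[\Phi|\mathcal F_{T-m}]\big|^2\le2\Lambda(X_i(T-m))\,e^{-\lambda(m-m')}\big(\mathbb E^\circ[|\Phi|^2|\mathcal F_{T-m}]+\mathbb E^\circ|\Phi|^2\big).$$

Now use (N3), (B.1) and Hölder's inequality.

(ii) Itô's representation theorem on $[T-m,T]$, together with (i), gives $\psi$. Take a driven law $\mathbb Q$, and let $\mathbb Q'$ be the same law with the drift of neuron $i$ removed on $[t,t+1]$. The density $d\mathbb Q/d\mathbb Q'$ has second moment at most $e$. Under $\mathbb Q'$, the conditional law of neuron $i$ on this interval given $\mathcal F_t$ is the same as under $\mathbb P^\circ$. Cauchy–Schwarz and BDG therefore give

$$\Big\|\Big(\int_t^{t+1}|\psi|^2\Big)^{1/2}\Big\|_p\le C_p\big\|\mathbb E^\circ[F|\mathcal F_{t+1}]-\mathbb E^\circ[F|\mathcal F_t]\big\|_{2p}. \tag{B.2}$$

By (i), the right side is at most $C_pe^{-c(T-t)}$.

Approximate $\psi$ by zero before $T-m$, and by the integrand of $F^{[m]}$ afterwards. This approximation has the required measurability. By (B.1) and (B.2), applied to $F-F^{[m]}$, the weighted error is at most $C_p\big(\sum_{n>m}e^{(\kappa-c)n}+me^{(\kappa-c)m}\big)$. It suffices to take $\kappa<c/2$. ∎

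Write $\psi^\circ=\mathbb E^\circ\psi$. For $F=y_i(T)$, the Itô isometry gives $\psi^\circ_t=h_i(T-t)$. Hence $\int e^{2\kappa t}h_i^2\,dt\le C$, and $\int e^{\kappa_0t}|h_i|\,dt\le C$ for some $\kappa_0\in(0,\lambda)$.

Part (i) also shows that covariances of weighted spike counts decay exponentially with the distance between the counting windows. The spectrum $A_i$ therefore exists and is continuous. It is bounded, because $\operatorname{Var}\int_0^ne^{-i\omega t}s_i\,dt\le Cn$. The cross spectrum $\chi_i$ of $s_i$ with the white noise $\dot Y_i$ satisfies $|\chi_i|^2\le A_i$ and $H_i=\hat k\chi_i$.

Next define the matrix of measures $\boldsymbol\Gamma=\mathbf W\delta+\mathbf W\boldsymbol\rho$, and put

$$q_{ij}=\int e^{\kappa_0t}\big(|\Gamma_{ij}|+|\Gamma_{ji}|\big)(dt).$$

The resolvent also satisfies $\boldsymbol\rho=\mathbf{hW}+\boldsymbol\rho*\mathbf{hW}$, so its entries are $O(\varepsilon)$ in this weighted norm. By (W) and (S), the symmetric matrix $q$ obeys

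$$|w_{ij}|\le q_{ij}\le C\varepsilon,\qquad\sum_jq_{ij}\le C. \tag{B.3}$$

For a centred local variable $F$ of neuron $i$, define the residual and its quadratic part by

$$\xi[F]=F-\sum_lw_{il}\int_0^T\psi^\circ_t\,y_l(t)\,dt,\qquad R[F]=\sum_lw_{il}\int_0^T(\psi_t-\psi_t^\circ)\,y_l(t)\,dt. \tag{B.4}$$

Insert the weights $e^{\pm\kappa(T-t)}$ and use Lemma B. Each term of $\xi[F]$ is then seen to be one centred local factor, and each term of $R[F]$ a product of two.

In particular $\xi[y_l(t)]=y_l(t)-(h_l*x_l)(t)$. Together with $x=\mathbf Wy$ for $t\ge0$, this is a linear Volterra equation for $x$. Let $y_l^+=y_l1_{t\ge0}$. Solving the equation and using the linearity of $\xi$ gives

$$x_i(t)=\sum_l\xi\big[(\Gamma_{il}*y_l^+)(t)\big]. \tag{B.5}$$

Substitution into $F=\xi[F]+\int_0^T\psi^\circ x_i\,dt$ yields

$$F=\sum_l\xi[F^{(l)}],\qquad F^{(l)}=\delta_{il}F+\int_0^T\psi^\circ_t\,(\Gamma_{il}*y^+_l)(t)\,dt. \tag{B.6}$$

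The last integral is a centred local variable of neuron $l$ of size $q_{il}$. Both identities hold pathwise.

## Appendix C. Decoupling and the size of the input

We first work with a network whose input is clipped. Let $\eta_0=\varepsilon^{1/4}$. Choose a smooth function $\phi$ with bounded derivatives, such that $\phi(x)=x$ on $[-1,1]$ and $|\phi(x)|\le\min(|x|,2)$. Let $\bar{\mathbb P}$ be the driven law with drifts $\bar x_i=\eta_0\phi(x_i/\eta_0)$. Under this law, $d\bar B_i=dY_i-\bar x_i\,dt$ defines independent Brownian motions.

For a centred local variable $F$ of neuron $i$, put

$$M[F]=F-\int_0^T\psi_t\bar x_i\,dt=\mathbb E^\circ[F|\mathcal F_0]+\int_0^T\psi_t\,d\bar B_i.$$

Then

$$\xi[F]=M[F]+R[F]+\int_0^T\psi_t(\bar x_i-x_i)\,dt. \tag{C.1}$$

Martingales of different neurons have zero covariation and independent centred initial values. Itô's formula therefore gives

$$\bar{\mathbb E}\big[M[F_1]\cdots M[F_n]\big]=0\quad\text{if }n\ge1\text{ and the neurons are distinct.} \tag{C.2}$$

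Call $\eta\in[\varepsilon^{1/2},\eta_0]$ an *input scale* if $\bar{\mathbb E}|\bar x_i(t)|^p\le C_p\eta^p$ for all $i$, $p$ and $t\le T$. Clearly $\eta_0$ is an input scale.

**Lemma C1.** *Let $\eta$ be an input scale. Let $F_1,\dots,F_n$ be centred local variables of distinct neurons. Let $G$ be determined by the other neurons up to time $T$, with $\bar{\mathbb E}|G|^2\le1$. Then $|\bar{\mathbb E}[F_1\cdots F_nG]|\le C\eta^n$.*

*Proof.* By Lemma B, $F_j=\sum_{m\ge1}D_{j,m}$, where

$$D_{j,m}=\mathbb E^\circ[F_j|\mathcal F_{T-m+1}]-\mathbb E^\circ[F_j|\mathcal F_{T-m}],\qquad\|D_{j,m}\|_p\le C_pe^{-cm}.$$

Fix $m_1,\dots,m_n$ with maximum $m$, and put $\Pi=D_{1,m_1}\cdots D_{n,m_n}G$. Let $S$ be the set of the $n$ neurons.

For $\alpha\subset S$, disconnect the neurons in $\alpha$ from time $T-m$ on. That is, on $[T-m,T]\cap[0,T]$ replace $\bar x_i$ by

$$x_i^\alpha=1_{i\notin\alpha}\,\eta_0\,\phi\Big(\eta_0^{-1}\sum_{j\notin\alpha}w_{ij}y_j\Big).$$

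Let $Z_\alpha$ be the density of the resulting law with respect to $\bar{\mathbb P}$.

Suppose that $\alpha$ contains a neuron $j$. The density of the new law with respect to $\mathbb P^\circ$ involves neuron $j$ only up to time $T-m$. Under $\mathbb P^\circ$, the factor of $\Pi$ belonging to $j$ has conditional mean zero given this past and all other neurons. Thus $\bar{\mathbb E}[Z_\alpha\Pi]=0$ for $\alpha\neq\emptyset$, and

$$\bar{\mathbb E}\,\Pi=\bar{\mathbb E}\Big[\Pi\sum_{\alpha\subset S}(-1)^{|\alpha|}Z_\alpha\Big]. \tag{C.3}$$

Write $x^\alpha-\bar x=\sum_{\emptyset\ne\beta\subset\alpha}b_\beta$, with the mixed differences $b_\beta=\sum_{\alpha\subset\beta}(-1)^{|\beta\setminus\alpha|}x^\alpha$. Since the $y_j$ and the derivatives of $\phi$ are bounded,

$$|b_{\beta,i}|\le\begin{cases}C\eta_0^{1-|\beta|}\prod_{j\in\beta}|w_{ij}|&\text{if }i\notin\beta,\\ C\eta_0^{2-|\beta|}\varepsilon^{|\beta|-1}&\text{if }i\in\beta,\ |\beta|\ge2,\\ |\bar x_i|&\text{if }\beta=\{i\}.\end{cases}$$

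We have $\sum_iw_{ij}^2\le C\varepsilon$ and $\varepsilon/\eta_0\le\varepsilon^{1/2}$. So the Euclidean norm of $b_\beta(t)$ is at most $C\eta_0$ pathwise, and at most $C_p\eta^{|\beta|}$ in $L^p(\bar{\mathbb P})$.

Girsanov's formula reads $\log Z_\alpha=\sum_{\emptyset\ne\beta\subset\alpha}\zeta_\beta$, where

$$\zeta_\beta=\int b_\beta\cdot d\bar B-\frac12\sum_{\beta'\cup\beta''=\beta}\int b_{\beta'}\cdot b_{\beta''}\,dt.$$

Here $\beta',\beta''$ are nonempty, and the interval of integration has length at most $m$. In $L^p(\bar{\mathbb P})$, BDG bounds $\zeta_\beta$ by $C_pm\eta^{|\beta|}$. The pathwise bound on the $b_\beta$ bounds $e^{|\zeta_\beta|}$ by $2e^{C_p\eta_0^2m}$. Hence $e^{\zeta_\beta}-1$ is bounded by $C_pme^{C_p\eta_0^2m}\eta^{|\beta|}$.

Expand $Z_\alpha=\prod_\beta\big(1+(e^{\zeta_\beta}-1)\big)$ as a sum over families of sets $\beta$. In the alternating sum (C.3), only families that cover $S$ survive, and these have $\sum|\beta|\ge n$. Hölder's inequality gives

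$$|\bar{\mathbb E}\,\Pi|\le Cm^Ce^{C\eta_0^2m}e^{-c(m_1+\dots+m_n)}\eta^n.$$

For small $\varepsilon$, the sum over $m_1,\dots,m_n$ is $O(\eta^n)$. ∎

A *labelling* $\ell$ of a finite graph assigns a neuron to each vertex. Its *weight* $q(\ell)$ is the product of $q_{\ell(v)\ell(v')}$ over the edges $vv'$.

**Lemma C2.** *Let $\eta$ be an input scale. Fix a rooted forest, and prescribe distinct labels for its roots. For each labelling $\ell$, let $\Pi_\ell$ be a product of a bounded deterministic factor and one local variable of neuron $\ell(v)$ for each vertex $v$. The factors may depend on $\ell$, with uniform constants. If the variables at $n$ given vertices are centred, then*

$$\sum_\ell q(\ell)\,|\bar{\mathbb E}\,\Pi_\ell|\le C\eta^n.$$

*Proof.* Order the vertices with roots first and parents before children. Say that a vertex *repeats* if its label equals that of an earlier vertex. Sum over the labels in reverse order, using (B.3). A repeating vertex has boundedly many possible labels, so the labellings with $j$ repeating vertices have total weight $O(\varepsilon^j)$.

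In such a labelling, at least $n-2j$ centred factors belong to neurons that occur nowhere else. Lemma C1 bounds the expectation by $C\eta^{\max(n-2j,0)}$. The claim follows from $\varepsilon\le\eta^2$. ∎

**Lemma C3.** *The number $\varepsilon^{1/2}$ is an input scale. The last term of (C.1) is negligible in every $L^p(\bar{\mathbb P})$. The total variation distance on $\mathcal F_T$ between $\bar{\mathbb P}$ and the law of the network (3) is negligible.*

*Proof.* Let $J(t)=\sum_i\int_0^t(\bar x_i-x_i)^2$ and $\tau=\inf\{t:J(t)\ge\varepsilon\}$. Fix $i$ and $t\le T$, and use the preceding results with terminal time $t$. By (B.5), $x_i(t)=\sum_l\xi[G_l]$, where $G_l$ is a centred local variable of neuron $l$ of size $q_{il}$. We estimate the three terms of (C.1) in $L^p(\bar{\mathbb P})$ for even $p$.

* The initial values of the $M[G_l]$ are independent and centred, and their stochastic integrals are orthogonal. BDG and Minkowski's inequality bound $\sum_lM[G_l]$ by $C_p(\sum_lq_{il}^2)^{1/2}\le C_p\varepsilon^{1/2}$.
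* The $p$th power of $\sum_lR[G_l]$ is a sum over the labellings of a tree with $2p$ centred factors. Lemma C2 with $\eta=\eta_0$ bounds its mean by $C_p\eta_0^{2p}=C_p\varepsilon^{p/2}$.
* On $\{t\le\tau\}$, the remaining term is at most $\varepsilon^{1/2}$ times the sum of the $L^2(dt)$ norms of the integrands of the $G_l$. That sum is $O(1)$ in $L^p$.

Thus $\bar{\mathbb E}[|x_i(t)|^p1_{t\le\tau}]\le C_p\varepsilon^{p/2}$. The difference $\bar x_i-x_i$ is bounded, and it vanishes unless $|x_i|>\varepsilon^{1/4}$. By Markov's inequality,

$$\varepsilon\,\bar{\mathbb P}(\tau\le T)\le\bar{\mathbb E}J(T\wedge\tau)\le C_pNT\varepsilon^{p/4}.$$

Since $NT\le\varepsilon^{-2\nu}$ and $p$ is arbitrary, $\bar{\mathbb P}(\tau\le T)$ is negligible. As $x_i$ is bounded, the first claim follows.

As $J(T)\le CNT$, all moments of $J(T)$ are negligible, which gives the second claim. The relative entropy of $\bar{\mathbb P}$ with respect to the network law is $\frac12\bar{\mathbb E}J(T)$. Pinsker's inequality gives the third. ∎

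## Appendix D. Expansion into martingales and proof of Theorem 1

Spike counts are bounded, so by Lemma C3 it suffices to prove Theorem 1 under $\bar{\mathbb P}$. From now on $\eta=\varepsilon^{1/2}$, and $M=\xi-R$ up to negligible terms.

A *diagram* is a finite connected multigraph with a root and $n$ marked vertices. Loops are allowed. Let $m=\#\text{edges}-\#\text{vertices}+1$ be its number of independent cycles, and call $n+2m$ its *order*. A *diagram sum* at neuron $i$ is

$$\mathcal Z_i=\sum_\ell q(\ell)\,\Theta_\ell\prod_{v\text{ marked}}F_{\ell,v}.$$

The sum runs over labellings that give the root the label $i$ and give the marked vertices distinct labels. The $\Theta_\ell$ are bounded deterministic factors, possibly zero. Each $F_{\ell,v}$ is a centred local variable of neuron $\ell(v)$, with uniform constants. A *martingale sum* is the same expression with $M[F_{\ell,v}]$ in place of $F_{\ell,v}$.

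Deleting $m$ suitable edges leaves a spanning tree, so the total weight is $O(\varepsilon^m)$. Lemma C2, applied to two copies of this tree joined at the root, gives

$$\bar{\mathbb E}|\mathcal Z_i|^2\le C\varepsilon^{2m+n-1} \tag{D.1}$$

for every diagram sum.

**Lemma D.** *For every $D$, a diagram sum equals a bounded number of martingale sums of at least the same order, plus an error $O(\varepsilon^D)$ in $L^2(\bar{\mathbb P})$.*

*Proof.* We first describe an operation called *merging*. Suppose that centred factors sit on distinct vertices whose labels need not differ. Sort the labellings according to which of these labels agree, and identify the corresponding vertices. Multiply the factors that now share a vertex. Split each such product into its $\mathbb P^\circ$-mean, which joins $\Theta_\ell$, and a centred local variable. The result is a bounded number of diagram sums.

Identifying $j\ge2$ vertices raises $m$ by $j-1$ and lowers $n$ by at most $j\le2(j-1)$. Hence merging never lowers the order, and every identification raises $n+3m$.

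Now take a diagram sum. If $n=0$, it already is a martingale sum. Otherwise substitute (B.6) for each factor. This produces $n$ factors $\xi[\cdot]$ on distinct vertices, each at its old vertex or at a new leaf. There are two cases.

If some of their labels agree, identify those vertices, write out the $\xi$'s by (B.4), and merge. Writing out a $\xi$ either leaves one factor in place or moves it to a new leaf, so the count above still applies. The order does not fall, and $n+3m$ rises.

If their labels are distinct, expand $\prod M=\prod(\xi-R)$. Up to a negligible error, $\prod\xi$ equals $\prod M$ plus signed products of $\xi$'s and $R$'s that contain at least one $R$. The term $\prod M$ gives a martingale sum of the original order. By (B.4), the other terms have at least $n+1$ centred factors on distinct vertices. After merging, both their order and $n+3m$ have risen.

Repeat this step on the remaining diagram sums. After a number of steps depending only on $D$, the quantity $n+3m$ is so large that (D.1) makes them $O(\varepsilon^D)$. ∎

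The lemma has two consequences.

First, a diagram sum of order at least $1$ has mean $O(\varepsilon)$. Indeed, by (C.2) only martingale sums with $n=0$ contribute, and these have $m\ge1$. Applied to a single marked root, this proves the statement about means in Theorem 1.

Second, $\bar{\mathbb E}[\mathcal Z_iM[F]]=O(\varepsilon)$ for any diagram sum $\mathcal Z_i$ and any centred local $F$ of a neuron $j\ne i$. After expansion, (C.2) removes all labellings in which $j$ does not occur. The others have total weight $O(\varepsilon)$.

Let $F,F'$ be centred local variables of the same neuron. Write out $M[F]M[F']$ by (B.4), centre the product at the root, and merge. Up to a negligible error, this gives $\mathbb E^\circ[FF']$ plus diagram sums of order at least $1$. The two consequences yield

$$\bar{\mathbb E}\big[M[F]M[F']\big]=\mathbb E^\circ[FF']+O(\varepsilon), \tag{D.2}$$

$$\bar{\mathbb E}\big[M[F]M[F']M[F'']\big]=O(\varepsilon)\quad\text{if }F''\text{ belongs to another neuron.} \tag{D.3}$$

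We can now prove (5). Call a matrix *$\theta$-small* if its absolute row sums are $O(\theta)$ and its off-diagonal entries are $O(\varepsilon\theta)$. We must show that $\mathcal E$ is $(\varepsilon+e^{-cT})$-small.

Put $F_i=s_i(f_1)-r_i\int f_1$ and $F'_j=s_j(f_2)-r_j\int f_2$. By (B.6) and (C.1), $F_i$ equals $\sum_lM[F_i^{(l)}]+\sum_lR[F_i^{(l)}]$ up to a negligible error. After merging, the second sum consists of diagram sums of order at least $2$. Lemma D gives

$$F_i=\text{constant}+\sum_lM[F_i^{(l)}]+\big(\text{martingale sums with }n\ge1\text{ and order}\ge2\big)+O(\varepsilon^D). \tag{D.4}$$

The same holds for $F'_j$. With $D=\nu+2$, the remainders contribute an $\varepsilon$-small matrix to the covariance.

*Terms of higher order.* Consider martingale sums $\mathcal Z_i$ and $\mathcal Z'_j$ with $n,n'\ge1$, whose orders satisfy $o+o'\ge3$. Both have mean zero. By (C.2), a pair of labellings contributes to $\bar{\mathbb E}[\mathcal Z_i\mathcal Z'_j]$ only if a marked vertex of one diagram has the same label as a marked vertex of the other. There are boundedly many such pairs of vertices. Fix one, and estimate its contribution in absolute value, labelling by labelling.

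Delete $m+m'$ edges to obtain two spanning trees, which gains a factor $C\varepsilon^{m+m'}$. Glue the trees at the chosen pair. For the row sum over $j$, we then have one tree whose root has label $i$. For fixed $j\neq i$, the two original roots must be different vertices. We delete one edge on the path between them, gain a further factor $C\varepsilon$, and obtain a forest with root labels $i$ and $j$.

If $o+o'\ge4$, write out every $M$ by (B.4). Each of the $n+n'-2$ martingales away from the glued vertex supplies at least one centred factor on a vertex of its own. By Lemma C2, the contribution is $\theta$-small with

$$\theta=\varepsilon^{m+m'+(n+n'-2)/2}=\varepsilon^{(o+o'-2)/2}\le\varepsilon.$$

If $o+o'=3$, then $m=m'=0$ and $\{n,n'\}=\{1,2\}$. Every expectation is then of the form (D.3), so the contribution is again $\varepsilon$-small.

*The leading term.* By (C.2) and (D.2), the covariance of the explicit sums in (D.4) is

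$$\sum_l\mathbb E^\circ\big[F_i^{(l)}F_j'^{(l)}\big]+O\Big(\varepsilon\sum_l(\delta_{il}+q_{il})(\delta_{jl}+q_{jl})\Big).$$

The error is $\varepsilon$-small by (B.3).

In (B.6), replace $y_l^+$ by $y_l$ and extend the integral to $(-\infty,T]$. Since $\psi^\circ$ and $\Gamma_{il}$ have exponential moments and $y_l$ is bounded, this changes $F_i^{(l)}$ by $O(q_{il}e^{-cT})$. The resulting change of the covariance is $e^{-cT}$-small.

After this replacement, $\sum_lF_i^{(l)}$ is obtained by filtering the centred spike trains and testing component $i$ against $f_1$. Because the Fourier transform of $\psi^\circ$ is $\overline{\chi_i}\hat f_1$, the filter is

$$\mathbf 1+\mathbf H\hat{\boldsymbol\Gamma}=\mathbf 1+\mathbf{HWP}=\mathbf P.$$

Under $\mathbb P^\circ$ the spike trains are independent, with spectra $A_l$. The leading term is therefore the integral in (4), which proves Theorem 1. ∎

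## Appendix E. The random network and the lower bounds

*Proof of Theorem 2(a).* Let $\mathbf e$ be the vector of ones. Let $\mathbf e_\alpha$ be the indicator of population $\alpha$, divided by its size $N_\alpha$. Write

$$\mathbf W=\mathbf e\,\mathbf m^{\mathsf T}+\boldsymbol\Delta,\qquad\mathbf m=Kw(\mathbf e_E-\gamma g\,\mathbf e_I),\qquad\mathbf m^{\mathsf T}\mathbf e=L.$$

The rows $\Delta_i$ are independent and centred, with $|\Delta_i|^2\le C/K$. Their covariance matrix has operator norm at most $C/(NK)$. Because the in-degrees are fixed, $\boldsymbol\Delta\mathbf e_E=\boldsymbol\Delta\mathbf e_I=0$. The out-degrees are binomial with mean $(1+\gamma)K$, so Chernoff's bound gives (W) with probability tending to one.

The matrix Chernoff bound [20] concerns a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$. If the mean of the sum has norm at most $\mu$, then the norm of the sum exceeds $t\ge\mu$ with probability at most $N(e\mu/t)^{t/R}$. Apply it to $\boldsymbol\Delta^{\mathsf T}\boldsymbol\Delta=\sum_i\Delta_i\Delta_i^{\mathsf T}$, with $R,\mu\le C/K$. With probability tending to one,

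$$\|\boldsymbol\Delta\|^2\le C\log N/K.$$

The absolute row and column sums of $\boldsymbol\Delta^n$ are at most $\min(C^n,\sqrt N\|\boldsymbol\Delta\|^n)$. Since $K\ge N^{1/\nu}$, the series $\sum_{n\ge1}h^{*n}\boldsymbol\Delta^n$ satisfies the bound required in (S), with exponent $\kappa_0$ and uniformly in $N$.

The Paley–Wiener theorem [21] states that an integrable causal kernel has an integrable resolvent if its Laplace transform avoids the value $1$ on $\operatorname{Re}z\ge0$. By continuity and the Riemann–Lebesgue lemma, (6) extends to $\operatorname{Re}z\ge-\lambda'$ for some $\lambda'\in(0,\kappa_0)$. Applied to $Le^{\lambda't}h(t)$, the theorem gives $\int e^{\lambda't}|u|\,dt<\infty$.

From $\boldsymbol\Delta\mathbf e=0$ we obtain $\mathbf 1-H\mathbf W=(\mathbf 1-H\boldsymbol\Delta)(\mathbf 1-H\mathbf e\mathbf m^{\mathsf T})$, and hence

$$\mathbf P=(\mathbf 1+U\mathbf e\mathbf m^{\mathsf T})(\mathbf 1-H\boldsymbol\Delta)^{-1}. \tag{E.1}$$

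The same factorization holds for the causal kernels. It proves (S) with exponent $\lambda'$. ∎

*Proof of Theorem 2(b).* Consider $|\boldsymbol\Delta^{\mathsf T}\mathbf e_\alpha|^2=N_\alpha^{-2}\sum_{i,j\in\alpha}\Delta_i\cdot\Delta_j$. The diagonal terms contribute $O(1/(NK))$. The terms belonging to different unordered pairs $i\ne j$ are centred and uncorrelated, and $\mathbb E(\Delta_i\cdot\Delta_j)^2\le C/(NK^2)$. By Chebyshev's inequality, $|\boldsymbol\Delta^{\mathsf T}\mathbf e_\alpha|^2\le C/(NK)$ with probability $1-O(1/N)$.

Put $\mathbf p_\alpha=\mathbf e_\alpha+U\mathbf m$. By (E.1),

$$\mathbf e_\alpha^{\mathsf T}\mathbf P=\mathbf p_\alpha^{\mathsf T}+H\,\mathbf p_\alpha^{\mathsf T}\boldsymbol\Delta(\mathbf 1-H\boldsymbol\Delta)^{-1}.$$

The second vector has norm $O((NK)^{-1/2})$, and it is orthogonal to $\mathbf e_E$ and $\mathbf e_I$. Uniformly in $\omega$, it follows that

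$$\begin{aligned}\mathbf e_\alpha^{\mathsf T}\mathbf{PP}^*\mathbf e_\beta&=\mathbf p_\alpha^{\mathsf T}\overline{\mathbf p_\beta}+O\Big(\frac1{NK}\Big)\\&=\frac{\delta_{\alpha\beta}}{N_\alpha}+\big[\mathbf QU+\mathbf Q^{\mathsf T}\overline U+\mathbf G|U|^2\big]_{\alpha\beta}+O\Big(\frac1{NK}\Big).\end{aligned}$$

Since $[\mathbf{PP}^*]_{ii}=1+O(1/K)$, restricting the average to $i\neq j$ removes the first term, up to $O(1/(NK))$. Multiplication by $A$ gives the Fourier transform of (7). For $T\ge C\log K$, the row sum bound in (5) shows that the average of $\mathcal E_{ij}$ is also $O(1/(NK))$. ∎

*Proof of Proposition 3.* (a) The matrices $\mathbf Q$, $\mathbf Q^{\mathsf T}$ and $\mathbf G$ are linearly independent. Equality would force $AU=rU_0$ and $A|U|^2=r|U_0|^2$, hence $A(A-r)|U|^2=0$.

The function $H$ is analytic and not identically zero, so $U\ne0$ almost everywhere. By continuity, $A\equiv0$ or $A\equiv r$. But $h\not\equiv0$ implies $r>0$, and (N1) gives $a(t)=-r^2$ for $0<|t|<\tau_r$. This excludes both cases.

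(b) Let neuron $1$ receive weight $\varepsilon$ from each of $1/\varepsilon$ other neurons, with no further connections. Then $\boldsymbol\rho=h\mathbf W$, conditions (W) and (S) hold, and $[\mathbf{PAP}^*]_{11}=A+\varepsilon A|H|^2$.

Let $b$ be the function with Fourier transform $A|H|^2$. The spectrum $A$ is bounded, and $|H|^2\le A|\hat k|^2$. Hence $b$ is twice continuously differentiable, with $b''(0)<0$.

Choose nonzero smooth functions $\varphi_1,\varphi_2\ge0$ with disjoint supports and derivatives bounded by $1$. Place both supports in an interval shorter than $\tau_r$, and so short that $b''(t-t')<0$ for all $t,t'$ in it. Translate this interval into $[T-T_0,T]$, and put $f_1=\varphi_1'$ and $f_2=\varphi_2'$.

By (N1), $s_1(f_1)s_1(f_2)=0$. Since $\int f_1=\int f_2=0$, the covariance vanishes in the uncoupled system. In the network it is $O(\varepsilon^2)$, by the bound on means in Theorem 1. Integration by parts now gives

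$$\mathcal E_{11}=\varepsilon\iint\varphi_1(t)\varphi_2(t')\,b''(t-t')\,dt\,dt'+O(\varepsilon^2).$$

The integral is negative and independent of $\varepsilon$ and $T$. ∎
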